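# How Many Substring Queries Does a Compressed Bit Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle holds a string $S$ and tells us, for any word of our choice, whether it occurs in $S$. Fici, Prezza and Venturini showed that a binary string that a given compressor shrinks to $\tau$ bits can be reconstructed with $O(\tau)$ such queries. We determine the best constant in this bound, over every fixed alphabet size $\sigma\ge2$. For deterministic algorithms it is

$$c_\sigma=\frac{\sigma\ln 2}{\operatorname{arccosh}\frac{\sigma+1}{2}},$$

which gives $1.440\ldots$ queries per bit on two letters and $1.769\ldots$ on four. More precisely, given any computable compressor and any upper bound on $|S|$, an exponential-time algorithm reconstructs $S$ with $c_\sigma\tau+O(\sqrt\tau\log\tau)$ queries. For a suitable compressor, $c_\sigma\tau-O(1)$ queries are necessary on some strings of length exponential in $\tau$. For zero-error randomized algorithms on binary strings, we show that the best constant in the same sense is $5/(3\log_2 3)=1.051\ldots$. As a by-product, we prove that the largest edge ranking number of a tree with at most $N$ vertices and maximum degree at most $\sigma+1$ is $c_\sigma\log_2N+O(1)$.

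## 1. Introduction

Skiena and Sundaram [1], motivated by DNA sequencing, introduced the problem of determining a hidden string $S$ by adaptively asking whether chosen words occur in it. They proved that $\Theta(\sigma n)$ queries are needed in the worst case for length $n$ and alphabet size $\sigma$. For binary strings of known length they obtained $n+O(\log n)$ queries, and Iwama, Teruyama and Tsuyama [2] obtained $n+O(1)$ on average. An uncompressed bit therefore costs one query.

Fici, Prezza and Venturini [3] related the problem to compression. The answers received by a deterministic reconstruction algorithm encode $S$ with one bit per query. Conversely, they showed that every compressor $\mathcal C$ for binary strings yields an algorithm with $O(|\mathcal C(S)|)$ queries. Their proof uses a lemma of [1] that splits any set of candidates into two parts, each holding at least one fifth of them. It spends $1/\log_2(5/4)\approx3.11$ queries per bit when $|\mathcal C(S)|$ is known, and more otherwise.

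The closest earlier work concerns the search for a hidden vertex in a rooted acyclic graph with $N$ vertices and out-degree at most $\sigma$. There, a query asks whether the target is reachable from a chosen vertex. The worst-case cost has order $\sigma\log_\sigma N$, for trees [4, 5] and in general [6]. Emamjomeh-Zadeh, Kempe and Singhal [5] give the explicit bound $1+\sigma\log_2N/(\log_2(\sigma+2)-1)$ for trees. Courtiel, Dorbec and Lecoq [7] show that `git bisect` uses at most $\log_2N/\log_2(1+1/\sigma)$ queries. For $\sigma=2$, their *golden bisect* uses $\log_\varphi N+O(1)$ queries, where $\varphi$ is the golden ratio, and Fibonacci trees show that this is tight. To our knowledge, the exact constant was not known for any $\sigma\ge3$, even for trees.

Average-case search in trees is studied in [8]. Other restricted families of questions are compared with optimal codes in [9, 10].

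### 1.1. The price of a compressed bit

We ask whether a compressed bit, like an uncompressed one, costs a single query. It does not. The least constant $c$ such that every compressor admits a deterministic algorithm with $(c+o(1))|\mathcal C(S)|$ queries is $c_\sigma$, where

$$c_2=1.440\ldots,\qquad c_3=1.578\ldots,\qquad c_4=1.769\ldots$$

(Theorems 1 and 9). On binary strings, zero-error randomization lowers the constant to $1.051\ldots$, and no further (Theorem 11). Our algorithms are given an upper bound on $|S|$, on which the number of queries does not depend. Like the universal algorithm of [3], they are not time-efficient. The method also gives the exact constant for graph search at every degree (Theorem 10).

For $\sigma=2$, our search rule and hard trees are essentially golden bisect and the Fibonacci trees of [7]. Trying the branches of a central node in order of weight is also a known idea [5]. Two further ideas are needed for the deterministic upper bound. First, for $\sigma\ge3$ we let the search fall behind schedule, provided it knows a nearly balanced query. Second, the branches below a vertex of a graph miss only that vertex, whereas the extensions of a word can miss a large share of the candidates, namely strings that end with the word. Checking for this at every step would spoil the constant, so we postpone the checks and perform them in batches.

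### 1.2. Preliminary definitions

Fix $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. Logarithms are binary, and hidden constants depend only on $\sigma$. A *compressor* is a computable injective map $\mathcal C:\Sigma^+\to\{0,1\}^+$.

A word $v$ is *terminal* in a string $T$ if $v$ occurs in $T$ and no word $vb$ with $b\in\Sigma$ does. A terminal word occurs exactly once, as a suffix.

Let $\mu>1>\theta$ be the roots of $x^2-(\sigma+1)x+1$, and put

$$\lambda=\mu^{1/\sigma},\qquad \rho=1/\lambda,\qquad c_\sigma=1/\log\lambda .$$

This is the constant in the abstract. We use the identities

$$\mu\theta=1,\qquad \mu=\sigma+1-\theta,\qquad \mu(1-\theta)=\sigma-\theta,\qquad 1-(\sigma-1)\theta=\theta(2-\theta).$$

For $\sigma=2$ we have $\lambda=2-\theta=\varphi$. For $\sigma=3$ we have $2-\theta=\sqrt3$ and $2.406<\lambda^2<2.407$. For $\sigma\ge4$ we have $\theta<1/4$ and $\lambda<(\sigma+1)^{1/\sigma}<3/2$.

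## 2. Universal reconstruction with the optimal constant

This section proves the following upper bound.

**Theorem 1.** *Given a compressor $\mathcal C$ and an upper bound on $|S|$, a deterministic algorithm reconstructs $S$ with at most $c_\sigma\tau+O(\sqrt\tau\log(\tau+1))$ substring queries, where $\tau=|\mathcal C(S)|$. The value of $\tau$ need not be known.*

### Safe states

A *state* is a finite set of candidate strings that includes $S$, with positive weights. We write $W$ for the total weight, and $w(v)$ for the weight of the candidates containing $v$. To *ask* $v$ means to query it, discard the candidates that disagree with the answer, and multiply the remaining weights by $\lambda$. If $W$ stays bounded, the search must end quickly, because the weight of $S$ grows geometrically.

We fix a *root word* $u$ that occurs in every candidate, and consider only words with prefix $u$. Put

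$$\beta=1-\theta\quad(\sigma\ne3),\qquad\qquad \beta=\rho^2(2-\theta)\quad(\sigma=3).$$

For $\sigma=3$, note that $0.719<\beta<0.720<1-\theta$. A word $v$ is a *witness* if its weight $a=w(v)$ exceeds $\rho$ and at least one of the following holds:

- **(P1)** $a+W\le2-\theta$;
- **(P2)** $a+W\le\rho(3-\theta)$ and $a\le\beta$.

A state is *safe* if $W\le1$ or it has a witness. In every safe state, $W<2$. The next two lemmas collect the arithmetic that we need.

**Lemma 2.** *(a) $2-\theta\le\rho(3-\theta)$. (b) If $\sigma\ge4$ and $2\le j\le\sigma-1$, then $\lambda^j\le j+\gamma$, where $\gamma=\theta/(1-\theta)$.*

*Proof.* Part (a) is an equality for $\sigma=2$. For $\sigma=3$ it follows from $\lambda\sqrt3<2.69<1+\sqrt3$, and for $\sigma\ge4$ from $\lambda<3/2$.

By convexity, it suffices to prove (b) for $j=2$ and $j=\sigma-1$. The following values settle $\sigma\le6$.

| $\sigma$ | $\lambda^2$ | $\lambda^{\sigma-1}$ | $\gamma$ |
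|---|---|---|---|
| 4 | 2.188… | 3.238… | 0.263… |
| 5 | 2.024… | 4.096… | 0.207… |
| 6 | 1.899… | 4.973… | 0.170… |

For $\sigma\ge7$ we have $\lambda^2<(\sigma+1)^{2/\sigma}<2$ and $\lambda^{\sigma-1}<(\sigma+1)^{(\sigma-1)/\sigma}\le\sigma-1$. The last inequality is equivalent to $(1+\frac2{\sigma-1})^{\sigma-1}\le\sigma-1$. Its left side is below $6$ for $\sigma=7,8$, and is always below $e^2<8$. ∎

**Lemma 3.** *A state with a word of weight $a>\rho$ is safe if, for some integer $j$, either*

1. *$2\le j\le\sigma$ and $(j-1)a+W\le\lambda^{j-1}$, or*
2. *$\sigma\ge4$, $2\le j\le\sigma-1$ and $(j-1)a+W\le\lambda^j(1-\theta)$.*

*Proof.* Condition 1 with $j=2$ gives (P1), since $\lambda\le2-\theta$. This settles $\sigma=2$.

For $\sigma=j=3$, condition 1 reads $2a+W\le\lambda^2=\rho(4-\theta)$, so $a+W\le\rho(3-\theta)$. Then either (P2) holds, or $a>\beta$ and $W<\lambda^2-2\beta<1$.

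Let $\sigma\ge4$, and let $K$ be the assumed upper bound on $(j-1)a+W$. It suffices to show that

$$\lambda K\le j+1-\theta\qquad\text{and}\qquad K\le(j-1)(1-\theta)+1 .$$

Indeed, the first inequality gives $a+W\le K-(j-2)\rho\le\rho(3-\theta)$. So either (P2) holds, or $a>1-\theta$ and the second inequality gives $W\le1$. Note also that $\gamma\le\theta(2-\theta)=1-(\sigma-1)\theta$, because $\theta<1/4$.

Under condition 1 with $j\ge3$, the value $\lambda K=\lambda^j$ is at most $j+\gamma\le j+1-\theta$ if $j<\sigma$, and equals $j+1-\theta$ if $j=\sigma$. Moreover, $K\le j-1+\gamma\le(j-1)(1-\theta)+1$.

Under condition 2, we have $K\le(j+\gamma)(1-\theta)=(j-1)(1-\theta)+1$. Likewise $\lambda K\le j(1-\theta)+1\le j+1-\theta$ if $j+1<\sigma$. If $j+1=\sigma$, then $\lambda K=\mu(1-\theta)=j+1-\theta$. ∎

### One round of queries

**Lemma 4.** *From a safe state one can make $k$ queries, with $1\le k\le\sigma$, discard the inconsistent candidates, and multiply the remaining weights by a common factor of at least $\lambda^k$, so that one of the following outcomes holds.*

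- **(A)** *The new state is safe.*
- **(B)** *The total weight is at most $2\mu$, and we know a word $v$ such that the candidates in which $v$ is not terminal have total weight at most $1$.*

*Proof.* If $W\le1$, scale the weights up to $W=1$ and start from $u$. Otherwise start from a witness. Its weight is at most $1-\theta$, since $W>1$. Append letters for as long as the weight can be kept above $\rho$. This yields a word $v$ with

$$a=w(v)>\rho,\qquad w(vb)\le\rho\ \text{ for all } b\in\Sigma .$$

If $a>1-\theta$, then $W=1$. If $a\le1-\theta$, then $v$ is a witness: either it extends a witness, or $W=1$ and (P1) holds.

Order the letters greedily as $b_1,\dots,b_\sigma$, choosing $b_j$ to maximize the weight $x_j$ of the candidates that contain $vb_j$ but none of $vb_1,\dots,vb_{j-1}$. Then $\rho\ge x_1\ge\dots\ge x_\sigma$. The symbols $a,W,x_j$ keep these values for the rest of the proof.

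A *scan* asks $vb_1,vb_2,\dots$ in order and ends at the first positive answer. It *halts* early if the word it is about to ask has current weight above $\rho$. A positive answer therefore leaves total weight at most $1$, which is outcome (A).

Suppose a scan starts with total weight $W_0$ and halts before $vb_j$. Let $a'>\rho$ be the weight of $vb_j$ at that moment, and $W'$ the total weight. Since $x_1,\dots,x_{j-1}\ge x_j$,

$$(j-1)a'+W'\le\lambda^{j-1}W_0. \tag{1}$$

We use the first of the following cases that applies.

*Case 1: $a>1-\theta$.* Scan $vb_1,\dots,vb_\sigma$, with $W_0=1$. The first word is asked, since $x_1\le\rho$. If the scan halts, the state is safe by (1) and Lemma 3. If all $\sigma$ answers are negative, then $v$ is terminal in every survivor that contains it. The other survivors weigh $\mu(1-a)<\mu\theta=1$, so (B) holds.

In the remaining cases $v$ is a witness, so Lemma 2(a) gives

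$$\lambda(a+W)\le3-\theta. \tag{2}$$

*Case 2: $W-x_1\le\rho$.* Ask $vb_1$. Either answer leaves total weight at most $1$.

*Case 3: $\sigma=3$, $a>\beta$ and $\rho^2\beta<x_2\le x_1\le\rho^2$.* Here $v$ must satisfy (P1), so $W<\sqrt3-\beta$. Ask $vb_1$ and, after a negative answer, $vb_2$. A positive answer leaves weight at most $1$. Two negative answers leave

$$\lambda^2(W-x_1-x_2)<\lambda^2(\sqrt3-\beta-2\rho^2\beta)=\sqrt3\,(\lambda^2-1-2\rho^2)<0.998,$$

where we used $\lambda^2<2.407$.

*Case 4: otherwise.* Now $x_1<W-\rho$. Ask $v$. By (2), a negative answer leaves weight $\lambda(W-a)\le3-\theta-2\lambda a<1$. After a positive answer, scan $vb_1,\dots,vb_{\sigma-1}$, with $W_0=\lambda a$. If the scan receives no positive answer, there are three possibilities.

- All $\sigma-1$ words are asked. Since the last one was asked, $\lambda^{\sigma-1}x_{\sigma-1}\le\rho$. So the survivors containing $vb_\sigma$ weigh $\lambda^\sigma x_\sigma\le1$. The word $v$ is terminal in all other survivors, and (B) holds.
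- The scan halts before $vb_1$. Then $a'+W'=\lambda(x_1+a)<\lambda(W+a)-1\le2-\theta$ by (2), so (P1) holds.
- The scan halts before $vb_j$, with $2\le j\le\sigma-1$. For $\sigma\ge4$, the state is safe by (1) and Lemma 3, since $a\le1-\theta$. For $\sigma=3$ we have $j=2$, $x_1\le\rho^2$, and
$$a'+W'\le\lambda^2a\le\lambda^2(1-\theta)=\rho(3-\theta).$$
Case 3 did not apply, so $a\le\beta$ or $a'=\lambda^2x_2\le\beta$. The former gives (P1) and the latter gives (P2).

In every case at most $\sigma$ words are asked, so the final total weight is at most $\mu W\le2\mu$. ∎

### Reaching the end of the string

Outcome (B) leaves open whether $v$ is terminal in $S$. Several questions of this kind can be settled together.

Suppose that $d$ words are all suffixes of one string. A binary search finds the longest of them that occurs in $S$, if any, and $\sigma$ more queries decide whether it is terminal in $S$. If it has an extension in $S$, so do all the shorter words. Thus $\lceil\log(d+1)\rceil+\sigma$ queries either find one of the words to be terminal in $S$, or prove that none is. We call this a *test*. After a test we discard the inconsistent candidates, without rescaling.

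A *marking with $v$* gives one mark, labelled $v$, to each remaining candidate in which $v$ is terminal. The labels of one candidate are all suffixes of it, so they can be tested together. We use the following rule.

> After the $t$-th marking, while some candidate has at least $\sqrt t$ marks, test its labels. Stop as soon as a word terminal in $S$ is found.

**Lemma 5.** *During the first $t$ markings, no candidate receives more than $\sqrt t+1$ marks. The tests that follow these markings use $O(\sqrt t\log(t+1))$ queries.*

*Proof.* The first claim is immediate from the rule. An unsuccessful test eliminates every candidate in which one of the tested words is terminal. Hence each marking supplies a label to at most one test.

A test that follows a marking with index in $[4^i,4^{i+1})$ uses at least $2^i$ of the first $4^{i+1}$ markings. There are therefore at most $2^{i+2}$ such tests. Summing over $i$ gives $O(\sqrt t)$ tests, each with $O(\log(t+1))$ queries. ∎

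### The algorithm

**Lemma 6.** *Let $M\subset\Sigma^+$ be finite, with positive rational weights $p(T)$ of sum at most $1$. A deterministic algorithm identifies every $S\in M$ with at most $c_\sigma\ell+O(\sqrt\ell\log\ell)$ queries, where $\ell=2+\log(1/p(S))$.*

*Proof.* The first phase starts from the weights $p$ and the empty root word, and repeats the round of Lemma 4. At the $t$-th outcome (B), perform a marking with $v$. Multiply the weights of the candidates just marked by $1/(2\mu(t+1))$, and all other weights by $t/(t+1)$. The total is now at most $\frac1{t+1}+\frac t{t+1}=1$. Apply the testing rule, which can only lower the total. The state is then safe again.

The phase ends when a test finds a word $u^*$ that is terminal in $S$. At that moment $W\le1$ and all candidates contain $u^*$.

The second phase is the mirror image of the first, with letters added on the left. It keeps the current weights, resets the marks and their counter, and uses $u^*$ as its root word. It ends with a word that has suffix $u^*$, occurs in $S$, and has no left extension in $S$. This word is a prefix of $S$. Since $u^*$ occurs only at the end of $S$, the word equals $S$.

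Consider the end of any round, after reweighting. Let $q$ be the number of queries made in rounds so far. Each phase has had at most $q$ markings. The weight of $S$ is below $2$, so Lemma 5 gives

$$p(S)\,\lambda^q\,(q+1)^{-2}\,\bigl(2\mu(q+1)\bigr)^{-2\sqrt q-2}\le2 .$$

Hence $q\le c_\sigma\ell+O(\sqrt q\log(q+1))$. This implies $q=O(\ell)$, and then $q\le c_\sigma\ell+O(\sqrt\ell\log\ell)$. Every round makes a query, so both phases terminate. By Lemma 5, the tests add $O(\sqrt\ell\log\ell)$ queries. ∎

*Proof of Theorem 1.* Let $M$ contain all nonempty strings up to the given length. For $T\in M$ with $|\mathcal C(T)|=k$, put

$$p(T)=\frac{2^{-k}}{k(k+1)}. \tag{3}$$

At most $2^k$ strings have a code of length $k$, so these weights sum to at most $1$. Apply Lemma 6 with $\ell=\tau+O(\log(\tau+1))$. ∎

With uniform weights, Lemma 6 also shows that any $N$ strings can be told apart with $(c_\sigma+o(1))\log N$ substring queries, regardless of their lengths.

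## 3. A matching lower bound

We first pad the candidates so that substring queries reveal no more than prefix queries.

**Lemma 7.** *Let $X\subseteq\Sigma^d$. Let $P$ be the concatenation of the words $0^d1y1$ over all $y\in X$, and put $E(x)=P\,0^{d+1}1\,x$. For $x\in X$, every substring query to $E(x)$ either has an answer independent of $x$ or is equivalent to a prefix query to $x$.*

*Proof.* The word $0^{d+1}$ occurs exactly once in each $E(x)$. Consider a word $s$ that occurs in some $E(x)$.

If $s$ does not contain $0^{d+1}$, then it occurs in $P0^d$ or in $0^d1x$. The latter is a substring of $P$, so $s$ occurs in every $E(y)$.

Otherwise $s=s'0^{d+1}s''$, where $s'$ is a suffix of $P$. In that case $s$ occurs in $E(y)$ exactly when $s''$ is a prefix of $1y$. ∎

For a rooted forest $F$, let $D(F)$ be the optimal worst-case number of queries needed to find a hidden leaf. A query asks whether the leaf lies in the subtree of a chosen node. We write $+$ for disjoint union and $iF$ for $i$ copies of $F$.

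Let $A_0$ and $B_0$ be single leaves, and define two sequences of trees:

- the root of $B_{m+1}$ has $\sigma$ subtrees, namely $\sigma-1$ copies of $A_m$ and one copy of $B_m$;
- the root of $A_{m+1}$ has two subtrees, $B_{m+1}$ and $A_m$.

**Lemma 8.** *The tree $A_m$ has fewer than $2\mu^m$ leaves, and $D(A_m)\ge\sigma m$.*

*Proof.* Let $N_m$ be the number of leaves of $A_m$. Then $B_{m+1}$ has $N_{m+1}-N_m$ leaves. So $N_{m+2}=(\sigma+1)N_{m+1}-N_m$, with $N_0=1$ and $N_1=\sigma+1$. Hence

$$N_m=\frac{\mu^{m+1}-\theta^{m+1}}{\mu-\theta}<2\mu^m.$$

Restricting the possible leaves cannot increase $D$. An adversary can answer the first query negatively and give up the entire component in which it was made. So for a forest with at least two components,

$$D(F)\ge1+\min_C D(F-C), \tag{4}$$

where $C$ ranges over the components. Also, deleting a non-leaf root does not change $D$ if its query is trivial or complementary to another available query. Therefore

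$$D(A_{m+1})=D(B_{m+1}+A_m)=D(\sigma A_m+B_m),$$

$$D(A_{m+1}+B_{m+1})=D(2B_{m+1}+A_m).$$

We prove by induction that $D(A_m)\ge\sigma m$ and $D(A_m+B_m)\ge\sigma m+1$. Both hold for $m=0$. If they hold for $m$, then (4) and induction on $i\ge1$ give

$$D(iA_m)\ge\sigma m+i-1,\qquad D(iA_m+B_m)\ge\sigma m+i .$$

Taking $i=\sigma$ yields $D(A_{m+1})\ge\sigma(m+1)$.

Deleting a component of $2B_{m+1}+A_m$ leaves either $B_{m+1}+A_m$ or $2B_{m+1}$. The second forest can be restricted to the first, because $B_{m+1}$ has a subtree $A_m$. So (4) gives $D(A_{m+1}+B_{m+1})\ge1+D(A_{m+1})$, which completes the induction. ∎

**Theorem 9.** *There is a polynomial-time compressor $\mathcal C$ such that every deterministic reconstruction algorithm, even if given $|S|$, makes at least $c_\sigma(|\mathcal C(S)|-3)$ queries on infinitely many strings $S$.*

*Proof.* For $m\ge1$, label the edges leaving each node of $A_m$ with distinct letters. Pad the root-to-leaf words with zeros to length $2m$, the height of $A_m$, and call the resulting set $X_m$. A prefix query on $X_m$ selects either nothing or the leaves of a subtree. By Lemmas 7 and 8, every algorithm makes at least $\sigma m$ queries on some member of $E(X_m)$. These strings have a common length, which increases with $m$.

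Encode a member of $E(X_m)$ by $0$ followed by its rank, written on $\lceil\log N_m\rceil$ bits. Encode every other string by $1$ followed by a fixed-width encoding of its letters. The map is injective, because $N_{m+1}\ge2N_m$ makes the code lengths differ for different $m$. It is computable in polynomial time, because the strings in $E(X_m)$ are longer than $N_m$. Finally, a member of $E(X_m)$ receives fewer than $m\log\mu+3=\sigma m/c_\sigma+3$ bits. ∎

**Example.** For $\sigma=3$, the trees $A_1,A_2,A_3,A_4$ have $4,15,56,209$ leaves. The $209$ strings of $E(X_4)$ can be named with $8$ bits, but telling them apart takes at least $12$ substring queries.

### Searching in graphs

The edge ranking number of a tree equals the optimal worst-case number of queries needed to locate a hidden vertex, where a query reveals on which side of a chosen edge the vertex lies (see [11] and its references).

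**Theorem 10.** *Consider acyclic digraphs with at most $N$ vertices and out-degree at most $\sigma$, in which every vertex is reachable from a root. The largest optimal worst-case number of reachability queries over these graphs is $c_\sigma\log N+O(1)$. The same formula gives the largest edge ranking number of a tree with at most $N$ vertices and maximum degree at most $\sigma+1$.*

*Proof.* A tree of maximum degree at most $\sigma+1$, rooted at a leaf, is such a digraph, and its edge queries are reachability queries. The tree $A_m$ has fewer than $4\mu^m$ vertices, so Lemma 8 gives both lower bounds.

For the upper bound, label the arcs leaving each vertex with distinct letters. Say that a vertex *contains* a word $v$ if there is a path from the root labelled $v$ and the vertex is reachable from the end of that path. The proof of Lemma 4 uses only three properties of containment:

- every candidate contains the root word, here the empty word;
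- containing $vb$ implies containing $v$;
- contained words have bounded length.

So the lemma applies. Moreover, a word is now terminal in at most one candidate, the end of its path.

Give every candidate the same weight $1/s$, starting with $s=N$. A round of $k$ queries replaces $s$ by at most $\rho^ks$. After outcome (B) there are at most $s+1$ candidates, so increasing $s$ by $1$ restores safety. After rounds with $q$ queries in total, $s\le\rho^qN+1/(1-\rho)$ and fewer than $2s$ candidates remain.

Thus $O(1)$ candidates remain after at most $c_\sigma\log N+\sigma$ queries. Any two vertices are separated by some query, so $O(1)$ further queries finish the search. ∎

## 4. Randomized reconstruction of binary strings

In this section $\sigma=2$, and randomized algorithms must always return the correct string. Put $r=5/(3\log3)=1.0515\ldots$

**Theorem 11.** *Given a compressor $\mathcal C$ and an upper bound on $|S|$, a randomized algorithm reconstructs every binary string $S$ with at most $r\tau+O(\sqrt\tau\log(\tau+1))$ expected queries, where $\tau=|\mathcal C(S)|$. Conversely, there is a polynomial-time compressor for which every randomized algorithm, even if given $|S|$, makes at least $r(\tau-2)$ expected queries on infinitely many strings.*

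We prove both parts by way of the average case.

### The upper bound

**Lemma 12.** *There is a constant $K$ with the following property, where $f(y)=ry+K\sqrt{y+2}\,\log(y+2)$. For every distribution $\pi$ with full support on a finite set $M\subset\{0,1\}^+$, a deterministic algorithm identifies $S\sim\pi$ with at most $\mathbb E_\pi f(\log(1/\pi(S)))$ expected queries.*

*Proof.* We keep the two phases and the testing rule of Section 2. The weights are now the probabilities conditioned on all previous answers.

A round extends the root word to a word $v$ with $w(v)>1/2$ and $w(v0),w(v1)\le1/2$. Let $\eta$ be the probability that $v$ is terminal in $S$. Consider the three events "$v$ is absent", "$v0$ is present" and "$v1$ is present". Each has probability at most $1/2$ and is decided by one query. Order them greedily as in Lemma 4, obtaining $x_1\ge x_2\ge x_3$ with sum $1-\eta$. Then proceed as follows.

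1. If $\eta\ge1/10$, test $v$, using at most three queries. The phase ends if $v$ is terminal in $S$.
2. Otherwise, if $x_1\ge3/8$, query the first event.
3. Otherwise, query the first event and, if it fails, the second.

If the phase continues, perform a marking with $v$ and apply the testing rule. Markings do not change the weights.

The outcome of a round that does not end a phase has conditional probability at most $9/10$. The entire history has probability at least $\pi(S)$. So there are $O(\ell)$ rounds, where $\ell=2+\log(1/\pi(S))$. By Lemma 5, the testing rule uses $O(\sqrt\ell\log\ell)$ queries, and $v$ is terminal in $S$ in only $O(\sqrt\ell)$ rounds.

Fix the history before a round, and let $h$ be the entropy of the answers obtained in steps 1–3. We claim that the expected number of queries in these steps is at most $rh+O(\eta)$. This is clear in step 1. In step 2 we have $h\ge H(3/8,5/8)>0.954>1/r$, where $H$ denotes Shannon entropy.

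In step 3 we must show that

$$g(x_1,x_2)=rH(x_1,x_2,1-x_1-x_2)-(2-x_1)$$

is at least $-O(\eta)$. The function $g$ is concave. It vanishes at $(1/3,1/3)$ and exceeds $0.01$ at $(3/8,3/8)$ and at $(3/8,5/16)$. Hence it is nonnegative on the triangle with these vertices.

This triangle contains the point $y_1=\max(x_1,1/3)$, $y_2=\max(x_2,(1-y_1)/2)$. Since $x_1\ge(1-\eta)/3$ and $x_2\ge(1-\eta-x_1)/2$, we have $|y_i-x_i|\le\eta/2$. Along the segment from $(x_1,x_2)$ to $(y_1,y_2)$, all three arguments of $H$ are at least $1/4$, so $g$ has bounded gradient. This proves the claim.

Now sum over the rounds. By the chain rule, the expected sum of the entropies $h$ is at most $H(\pi)=\mathbb E_\pi\log(1/\pi(S))$. The expected sum of the values $\eta$ is the expected number of rounds in which $v$ is terminal in $S$, which is $O(\mathbb E_\pi\sqrt\ell)$. Adding the cost of the testing rule proves the lemma. ∎

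### The lower bound

Let $\Gamma$ have three symbols. For $y\in\Gamma^*$ with $|y|<m$ and $I\subset\Gamma$, the query $(y,I)$ asks whether $x\in\Gamma^m$ begins with $yi$ for some $i\in I$.

**Lemma 13.** *A decision tree that identifies $x\in\Gamma^m$ with these queries has average depth at least $5m/3$.*

*Proof.* We may assume that each query splits the inputs that reach it, and that its word $y$ is shortest among the queries giving the same answers on those inputs. An *incidence* is a pair consisting of a query node and an input that reaches it. Assign the incidence of a query $(y,I)$ and an input $x$ to the longest common prefix of $y$ and $x$.

Fix $z\in\Gamma^*$ with $|z|<m$. For $i\in\Gamma$, let $Y_i$ be the set of inputs beginning with $zi$. It has size $L=3^{m-|z|-1}$. We show that at least $5L$ incidences are assigned to $z$. Summing over $z$ then gives $5m3^{m-1}$ incidences, as required.

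For each pair $\{i,j\}\subset\Gamma$ we walk down the tree from its root. We keep nonempty the sets $Z_i\subseteq Y_i$ and $Z_j\subseteq Y_j$ of inputs that reach the current node. Let $(y,I)$ be the current query.

- If $y$ begins with $zi$, all of $Z_j$ answers no. Collect these $|Z_j|$ incidences and follow the negative branch. Some member of $Z_i$ also answers no, since otherwise $(z,\{i\})$ would be a shorter equivalent query.
- If $y$ begins with $zj$, act symmetrically.
- Otherwise the answer is constant on $Y_i$ and constant on $Y_j$. If the two answers agree, follow that branch. If they differ, then $y=z$. Collect the $|Z_i|+|Z_j|$ incidences and stop.

The walk stops before reaching a leaf, and every collected incidence is assigned to $z$.

After $k$ steps of the first kind, $|Z_i|\ge3^{-k}L$. To see this, pick $x\in Z_i$. Each of its $k$ negative answers is certified by a single position of $x$, and every member of $Y_i$ that agrees with $x$ at these positions lies in $Z_i$. Similarly, $|Z_j|\ge3^{-k'}L$ after $k'$ steps of the second kind.

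Put $V(k,k)=2\cdot3^{-k}$, and $V(k,k')=3^{1-\max(k,k')}$ for $k\ne k'$. Checking the cases $k<k'$, $k=k'$ and $k>k'$ gives

$$3^{-k}+3^{-k'}\ge V(k,k'),\qquad 3^{-k'}+V(k+1,k')\ge V(k,k').$$

By symmetry and backward induction, a walk with counters $(k,k')$ goes on to collect at least $V(k,k')L$ incidences. Each of the three walks therefore collects at least $V(0,0)L=2L$.

An incidence with input in $Y_i$ is collected twice only if both walks involving $i$ stop at its node. This happens for at most one $i$. Otherwise all three walks would stop at the same node, whose query would have three different answers. So at least $6L-L=5L$ distinct incidences are collected. ∎

*Proof of Theorem 11.* For the upper bound, take $M$ and $p$ as in (3), and let $\pi$ have full support on $M$. We have

$$\log\frac1{\pi(S)}\le\log\frac1{p(S)}+\frac{p(S)}{\pi(S)},\qquad \mathbb E_\pi\frac{p(S)}{\pi(S)}\le1 .$$

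The function $f$ is increasing and Lipschitz on $[0,\infty)$. So by Lemma 12, some decision tree satisfies

$$\mathbb E_\pi\Bigl[\operatorname{depth}(S)-f\bigl(\log\tfrac1{p(S)}\bigr)\Bigr]\le K'$$

for an absolute constant $K'$.

Only finitely many decision trees for $M$ are free of redundant queries. By continuity, the last statement therefore holds for every distribution $\pi$ on $M$. The minimax theorem for finite zero-sum games now gives a distribution on trees under which every $S\in M$ has expected depth at most $f(\log(1/p(S)))+K'$. After rounding these bounds up to integers, such a distribution can be computed by linear programming. This proves the upper bound.

For the lower bound, take $\Gamma=\{00,10,11\}$ and $X_m=\Gamma^m\subset\{0,1\}^{2m}$. Every nontrivial binary prefix query on $X_m$ has the form $(y,I)$. Fix the random choices of an algorithm. By Lemmas 7 and 13, it makes at least $5m/3$ queries on average over $E(X_m)$. So some member of $E(X_m)$ costs at least $5m/3$ queries in expectation.

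The encoding from Theorem 9, applied to these sets, gives that string $\tau<m\log3+2$ bits. Hence $5m/3>r(\tau-2)$. ∎

## 5. Conclusions and future work

Turning a reconstruction algorithm into a compressor costs one bit per query. We have shown that the reverse conversion, for the worst compressor, costs asymptotically $c_\sigma$ queries per bit deterministically. With zero-error randomization on binary strings, it costs $5/(3\log3)$.

Our hard strings have length $n=2^{\tau+O(\log\tau)}$. They fix the constants for bounds that depend on $\tau$ alone, as the bound of [3] does. They do not rule out smaller constants when $\tau$ is much larger than $\log n$, where extending a known word in both directions at once might help.

Two other questions remain open. We do not know the randomized constant for $\sigma\ge3$. We also do not know whether the term $O(\sqrt\tau\log\tau)$, which comes from locating the ends of the string, can be reduced to $O(\log\tau)$.

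## References

[1] S. Skiena, G. Sundaram, Reconstructing strings from substrings, J. Comput. Biol. 2 (2) (1995) 333–353.

[2] K. Iwama, J. Teruyama, S. Tsuyama, Reconstructing strings from substrings: Optimal randomized and average-case algorithms, arXiv:1808.00674.

[3] G. Fici, N. Prezza, R. Venturini, Adaptive learning of compressible strings, arXiv:2011.07143.

[4] Y. Ben-Asher, E. Farchi, The cost of searching in general trees versus complete binary trees, technical report, 1997.

[5] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal, Deterministic and probabilistic binary search in graphs, in: STOC 2016. arXiv:1503.00805.

[6] S. Lu, W. Martens, M. Niewerth, Y. Tao, Optimal algorithms for multiway search on partial orders, in: PODS 2022.

[7] J. Courtiel, P. Dorbec, R. Lecoq, Theoretical analysis of git bisect, arXiv:2312.13644.

[8] F. Cicalese, T. Jacobs, E. Laber, M. Molinaro, On the complexity of searching in trees: Average-case minimization, arXiv:0904.3503.

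[9] Y. Dagan, Y. Filmus, A. Gabizon, S. Moran, Twenty (simple) questions, in: STOC 2017. arXiv:1611.01655.

[10] J. Zhou, H. Rong, C. Lin, When membership queries match the cost of coding, arXiv:2612.49698.

[11] J. Giliberti, M. Hajiaghayi, C. Yun, Parallel edge ranking of trees, arXiv:2610.12438.
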